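# WEIGHTED SECOND-ORDER CONE COMPLEMENTARITY PROBLEMS WITH CONVEX SOLUTION SETS FOR ALL WEIGHTS AND RIGHT-HAND SIDES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a linear weighted complementarity problem over a product of second-order cones has a convex (possibly empty) solution set for every weight and every right-hand side if and only if an explicit sign condition holds on the kernel of its coefficient matrix. This improves a theorem of Chi and Chen, who obtained convexity from column sufficiency and cross commutativity, with a converse for the zero weight only. The proof determines all differences of two pairs in the cone whose Jordan products coincide and lie in the cone. We also characterize unique solvability for all weights and right-hand sides. For the standard problem with a nonsingular matrix on one cone of dimension at least three, the convexity condition reduces to the absence of negative eigenvalues and one inequality for the resolvent.

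**Keywords.** Column sufficient; Convex solution set; Global unique solvability; Second-order cone; Weighted complementarity problem.

## 1. Introduction

Let $A,B\in\mathbb R^{(n+m)\times n}$, $C\in\mathbb R^{(n+m)\times m}$ and $d\in\mathbb R^{n+m}$. Let $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_r}\subseteq\mathbb R^n$ be a product of second-order cones (SOCs)
$$\mathcal K^{n_i}=\{(x_{i0},\bar x_i)\in\mathbb R\times\mathbb R^{n_i-1}: x_{i0}\ge\|\bar x_i\|\}.$$
Given a weight $w\in\mathcal K$, the *weighted second-order cone complementarity problem* (wSOCCP) asks for $(x,s,y)\in\mathbb R^n\times\mathbb R^n\times\mathbb R^m$ satisfying
$$x\circ s=w,\qquad Ax+Bs+Cy=d,\qquad x\in\mathcal K,\ s\in\mathcal K, \tag{1.1}$$
where $\circ$ is the blockwise Jordan product. We denote its solution set by $\mathcal F^*(w,d)$. The triplet $(A,B,C)$ is *monotone* if $\Delta x^T\Delta s\ge0$ for all $(\Delta x,\Delta s,\Delta y)\in\mathrm{Ker}(A,B,C)$.

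Over the nonnegative orthant, convexity of the solution set is decided by a sign condition. Cottle, Pang and Venkateswaran [1] proved that all linear complementarity problems with a given matrix have convex solution sets exactly when the matrix is column sufficient. Potra introduced weighted problems in [2], and showed in [3] that column sufficiency gives convexity for every weight. Chi, Gowda and Tao [4] proved that, over the orthant, the P-property characterizes unique solvability for all weights and right-hand sides. They remarked that such a uniqueness result may fail in other Euclidean Jordan algebras.

Over symmetric cones, the corresponding results for $w=0$ involve the *cross commutative property*, which is a condition on the solutions themselves. See Gowda, Sznajder and Tao [5] for the globally uniquely solvable (GUS) property, and Qin, Kong and Han [6] for convexity. For one SOC and $w=0$, Yang and Yuan [7] characterized the GUS property in terms of the matrix. For interior weights, existence and uniqueness under monotonicity assumptions go back to Monteiro and Pang [8] and Yoshise [9]. The closest work is that of Chi and Chen [10]. They showed that $\mathcal F^*(w,d)$ is always convex if $(A,B,C)$ is column sufficient and cross commutative [10, Theorem 4.2], and they proved a converse for the problem with $w=0$ [10, Theorem 4.3].

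The purpose of this paper is to find the exact condition. Column sufficiency tests those kernel vectors whose blocks operator commute and have their product in the negative cone. We add two explicit families of noncommuting pairs to this test and call the resulting property *weighted column sufficiency*. Theorem 4.2 shows that it is necessary and sufficient for $\mathcal F^*(w,d)$ to be convex for all $w$ and $d$, and that it is enough to consider weights whose blocks are zero or primitive idempotents.

The condition is strictly weaker than the hypothesis of [10] and strictly weaker than monotonicity. In contrast with the orthant, it is strictly stronger than convexity for $w=0$: even the GUS property does not imply it. Table 1 gives a comparison. We make no claim about symmetric cones with a simple factor of rank three or more.

TABLE 1. Conditions for properties holding for all $w$ and $d$

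| property | orthant [1, 3, 4] | wSOCCP [10] | wSOCCP, this paper |
|---|---|---|---|
| convex solution set | column sufficient (necessary and sufficient) | column sufficient, cross commutative (sufficient) | weighted column sufficient (necessary and sufficient) |
| exactly one solution, for $C$ of full column rank | P-property (necessary and sufficient) | P-property, cross commutative, solvable (sufficient) | weighted P-property (necessary and sufficient) |

Section 2 collects the algebraic facts that we need, and Section 3 defines the new condition. Section 4 proves the characterizations of convexity and uniqueness. Section 5 treats the standard problem on a single cone.

Throughout, $\|\cdot\|$ is the Euclidean norm, and int and bd denote interior and boundary. Column vectors are written in a row when convenient. The empty set counts as convex.

## 2. Preliminaries

We refer to [11, 12] for background. For $x=(x_0,\bar x)$ and $s=(s_0,\bar s)$ in $\mathbb R\times\mathbb R^{n-1}$, the Jordan product is $x\circ s=(x^Ts,\ x_0\bar s+s_0\bar x)$, with unit $e=(1,0)$. Put
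$$J=\mathrm{diag}(1,-I_{n-1}),\quad \hat x=Jx,\quad \operatorname{tr}x=2x_0,\quad \det x=x^TJx,\quad \langle x,s\rangle=2x^Ts .$$
Then $\langle x\circ s,z\rangle=\langle s,x\circ z\rangle$.

For $n\ge2$, the *primitive idempotents* are the vectors $f=\frac12(1,\theta)$ with $\|\theta\|=1$. They satisfy $f+\hat f=e$ and $f\circ\hat f=0$. Vectors $x$ and $s$ operator commute (briefly, *commute*) if and only if $\bar x$ and $\bar s$ are linearly dependent. For $n\ge2$ this means that both are combinations of the same $f$ and $\hat f$. For $n\le2$ all vectors commute.

Write $\|\bar x\wedge\bar s\|^2=\|\bar x\|^2\|\bar s\|^2-(\bar x^T\bar s)^2$. Expanding both sides gives
$$\det(x\circ s)=\det x\,\det s-\|\bar x\wedge\bar s\|^2. \tag{2.1}$$
If $x,s\in\mathcal K^n$, then $x^Ts\ge0$, so $x\circ s\in\mathcal K^n$ if and only if (2.1) is nonnegative. In that case $\hat x\circ s\in\mathcal K^n$ as well. If in addition $\det x\det s=0$, then $x$ and $s$ commute and $\det(x\circ s)=0$.

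For primitive idempotents $f_j$ and real numbers $c_j$, we have
$$\det\Big(\sum_j c_jf_j\Big)=\sum_{j<k}c_jc_k\big(1-\langle f_j,f_k\rangle\big). \tag{2.2}$$
Suppose that $a$ and $b$ do not commute and $(a^TJb)^2>\det a\det b$. Then $\det$ is indefinite on their span. The span is therefore generated by two noncommuting primitive idempotents $f_1,f_2$, and $\kappa=\langle f_1,f_2\rangle$ lies in $(0,1)$. Write $a=\alpha_1f_1+\alpha_2f_2$ and $b=\beta_1f_1+\beta_2f_2$. Since $\langle f_j\circ f_k,f_i\rangle=\kappa$ unless $i=j=k$, we obtain
$$\begin{aligned}\det(a+tb)&=(1-\kappa)(\alpha_1+t\beta_1)(\alpha_2+t\beta_2),\\ \langle a\circ b,f_i\rangle&=(1-\kappa)\alpha_i\beta_i+\kappa\operatorname{tr}a\operatorname{tr}b .\end{aligned} \tag{2.3}$$

For $n=3$, each orthonormal basis $\theta,\theta'$ of $\mathbb R^2$ gives a *matrix model*
$$x\mapsto\begin{pmatrix}x_{11}&x_{12}\\x_{12}&x_{22}\end{pmatrix}=\begin{pmatrix}x_0+\theta^T\bar x&\theta'^T\bar x\\ \theta'^T\bar x&x_0-\theta^T\bar x\end{pmatrix}.$$
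It turns $x\circ s$ into $\frac12(xs+sx)$, $\mathcal K^3$ into the positive semidefinite cone, and $\hat x$ into the adjugate of $x$. It preserves trace and determinant.

We use two published results.

**Lemma 2.1.** [4, Proposition 7] *Let $Q,R\in\mathbb R^{n\times n}$. Suppose that $x=s=0$ is the only blockwise commuting pair with $Qx+Rs=0$ and $x\circ s\in-\mathcal K$. Then, for all $w\in\mathcal K$ and $q\in\mathbb R^n$, there are $x,s\in\mathcal K$ with $x\circ s=w$ and $Qx+Rs=q$.*

**Lemma 2.2.** [13] *If a real quadratic form $\varphi$ is positive at every nonzero zero of a real quadratic form $\psi$, then $\varphi-\lambda\psi$ is positive definite for some $\lambda\in\mathbb R$.*

## 3. Weighted Column Sufficiency

We first define the pairs to be tested on a single cone $\mathcal K^n$.

**Definition 3.1.** A pair $(a,b)\in\mathbb R^n\times\mathbb R^n$ is *reversing* if at least one of the following holds.

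- **(R1):** $a$ and $b$ commute, and $a\circ b\in-\mathcal K^n$.
- **(R2):** $a$ and $b$ do not commute, $\det a\det b\ge0$, and $a^Tb<-\sqrt{\det a\det b}$.
- **(R3):** $a$ and $b$ do not commute, and the polynomial $t\mapsto\det(a+tb)$ has a simple root $t>0$ at which $h=a+tb$ satisfies $h_0\,h^T(a\circ b)<0$.

The polynomial in (R3) has degree at most two. The vector $h$ is a nonzero multiple of a primitive idempotent $f$, and the inequality says that $\langle a\circ b,f\rangle<0$.

**Definition 3.2.** The triplet $(A,B,C)$ is *weighted column sufficient* if
$$\left.\begin{array}{l}(\Delta x,\Delta s,\Delta y)\in\mathrm{Ker}(A,B,C)\\ (\Delta x_i,\Delta s_i)\text{ is reversing for } i=1,\dots,r\end{array}\right\}\Rightarrow\Delta x\circ\Delta s=0 .$$
It has the *weighted P-property* if the same premises imply $\Delta x=\Delta s=0$.

Allowing only (R1) gives the column sufficient property and the P-property of [10]. Thus nothing changes when all $n_i\le2$.

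**Definition 3.3.** A pair $(a,b)$ is *realizable with weight* $w\in\mathcal K^n$ if there are $x,s,u,v\in\mathcal K^n$ such that
$$x-u=a,\qquad s-v=b,\qquad x\circ s=u\circ v=w. \tag{3.1}$$
It is *realizable* if this holds for some $w\in\mathcal K^n$.

Equations (3.1) imply
$$u\circ b+s\circ a=0,\qquad (x+u)\circ b+(s+v)\circ a=0. \tag{3.2}$$
Realizability and each of (R1)–(R3) are preserved when $(a,b)$ is replaced by $(b,a)$, by $(-a,-b)$, or by $(\lambda a,\lambda'b)$ with $\lambda,\lambda'>0$. We call these operations the *symmetries*.

**Example 3.1.** Let $a=(8,-4,3)$ and $b=(-2,4,3)$. Then $\det(a+tb)=39-18t-21t^2$ has the simple root $t=1$, with $h=(6,0,6)$. Also $a\circ b=(-23,40,18)$, so $h^T(a\circ b)=-30$. The pair satisfies (R3), but neither (R1) nor (R2). It is realized by
$$x=(103,-16,-85),\quad s=(97,-2,-94),\quad u=(95,-12,-88),\quad v=(99,-6,-97),$$
with $w=(18013,-1758,-17927)$. This weight is interior, since $\det w=276$.

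## 4. Convexity and Uniqueness for the wSOCCP

The main step is Theorem 4.1, which says that the realizable pairs are exactly the reversing ones. We prepare it with four lemmas.

**Lemma 4.1.** *If $(a,b)$ is reversing, then $a^Tb\le0$. If equality holds, then $a$ and $b$ commute and $a\circ b=0$.*

*Proof.* Under (R1), $a^Tb$ is the first component of $a\circ b\in-\mathcal K^n$, and both claims follow. Under (R2), $a^Tb<0$. Under (R3), $h\circ\hat f=0$ gives $a\circ\hat f=-t\,b\circ\hat f$. Hence $\langle a\circ b,\hat f\rangle=-t\langle b\circ b,\hat f\rangle\le0$. Adding $\langle a\circ b,f\rangle<0$ gives $a^Tb<0$. □

**Lemma 4.2.** *Let $(a,b)$ be realizable, and let $Z\subseteq\mathbb R^{n-1}$ be a subspace containing $\bar a$ and $\bar b$. Then $(a,b)$ is realizable in the subalgebra $\mathbb R\times Z$. In particular, a commuting realizable pair satisfies (R1).*

*Proof.* Project $\bar x,\bar s,\bar u,\bar v$ orthogonally onto $Z$. The discarded parts of $\bar x$ and $\bar u$ agree, as do those of $\bar s$ and $\bar v$. So the differences are unchanged and the two new products coincide. The projection does not decrease $\det x$ or $\det s$, and it does not increase $\|\bar x\wedge\bar s\|$. By (2.1), the new product lies in the cone.

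If $a$ and $b$ commute, take $\dim Z\le1$. In spectral coordinates the cone is an orthant and the product is componentwise. Nonnegative numbers with $xs=uv$ satisfy $(x-u)(s-v)\le0$, which gives (R1). □

**Lemma 4.3.** *Let $n=3$, and let $(a,b)$ be realizable and noncommuting.*

- **(i):** *If $a\in\mathrm{bd}\,\mathcal K^3$, then $a^Tb<0$.*
- **(ii):** *If $a\in\mathrm{int}\,\mathcal K^3$, then $\operatorname{tr}b<0$.*
- **(iii):** *If $\det a<0$ and $\det b<0$, then $\bar a^T\bar b<|a_0b_0|-\sqrt{\det a\det b}$.*

*Proof.* (i) Choose a matrix model with $a=\mathrm{diag}(\lambda,0)$, $\lambda>0$. Put
$$g=(\hat x\circ s)_{11}=(\operatorname{tr}x)s_{11}-w_{11},\qquad g'=(\hat u\circ v)_{11}=(\operatorname{tr}u)v_{11}-w_{11}.$$
Both numbers are nonnegative by the remark after (2.1). The vector $\eta=(x_{22},-x_{12})=(u_{22},-u_{12})$ satisfies $x\eta=(\det x,0)$ and $(s\eta)_1=g$. The same holds for $u,v,g'$. Thus
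$$g\det x=\eta^Tw\eta=g'\det u .$$
If $x_{22}>0$, then $\det x=\det u+\lambda x_{22}>\det u\ge0$, so $g\le g'$. If $x_{22}=0$, then $\eta=0$ and $g=g'=0$. In both cases
$$(\operatorname{tr}u+\lambda)s_{11}\le(\operatorname{tr}u)v_{11}.$$
If $s_{11}\ge v_{11}$, this forces $s_{11}=v_{11}=0$. Then $s$, $v$ and $b$ are diagonal, and $b$ commutes with $a$. Hence $b_{11}<0$, as claimed.

(ii) Choose $\epsilon>0$ such that $x-(u+\epsilon e)$ is positive definite, and put $z=(u+\epsilon e)^{-1}$. Then $z-x^{-1}$ is positive definite, and
$$\operatorname{tr}s=\langle w,x^{-1}\rangle\le\langle w,z\rangle=\langle v,u\circ z\rangle\le\operatorname{tr}v .$$
The first inequality is strict if $w\ne0$. If $w=0$, then $s=0$ and $v=-b\neq0$. In either case $\operatorname{tr}b<0$.

(iii) Scale so that $\|\bar a\|=\|\bar b\|=1$. Write $|a_0|=\cos\phi$ and $|b_0|=\cos\psi$ with $\phi,\psi\in(0,\pi/2]$. If the claim fails, then $\bar a^T\bar b\ge\cos(\phi+\psi)$. Some unit vector $\theta$ then makes an angle at most $\phi$ with $\bar a$ and at most $\psi$ with $\bar b$. In a matrix model based on $\theta$,
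$$a_{11}\ge0,\quad b_{11}\ge0,\quad a_{22}\le0,\quad b_{22}\le0 .$$
The matrix $x+u$ is positive definite, since a common null vector of $x$ and $u$ would give $\det a=0$. Likewise, $s+v$ is positive definite. Subtracting the diagonal entries of the second equation in (3.2) gives
$$(x+u)_{11}b_{11}+(s+v)_{11}a_{11}-(x+u)_{22}b_{22}-(s+v)_{22}a_{22}=0 .$$
Hence the diagonals of $a$ and $b$ vanish. Then $a$ and $b$ are proportional, a contradiction. □

The next lemma covers the cases in which (R3) is needed.

**Lemma 4.4.** *Let $f_1,f_2\in\mathbb R^3$ be noncommuting primitive idempotents, $\kappa=\langle f_1,f_2\rangle$ and $\rho=\kappa/(1-\kappa)$. Suppose that the pair*
$$a=\alpha_1f_1+\alpha_2f_2,\qquad b=\varepsilon(\beta_1f_1+\beta_2f_2)$$
*is realizable, where $\varepsilon=\pm1$, $\alpha_1+\alpha_2=\beta_1+\beta_2=1$ and $\alpha_1>0>\beta_1$.*

- **(i):** *If $\varepsilon=1$ and $\alpha_2<0$, then $\rho<\max\{-\alpha_1\beta_1,-\alpha_2\beta_2\}$.*
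- **(ii):** *If $\varepsilon=-1$ and $\alpha_2>0$, then $\rho>-\alpha_1\beta_1$.*

*Proof.* Put $\alpha=\alpha_1$, $\beta=-\beta_1$, $\mu=\alpha\beta$ and $\delta=\alpha+\beta$. These numbers are positive, and
$$\beta_2=1+\beta,\qquad \delta=\beta_2-\alpha_2=\alpha_1\beta_2-\alpha_2\beta_1 .$$

We first parametrize a realization. Define $g_1,g_2$ by $u=\alpha_1g_1+\alpha_2g_2$ and $-\varepsilon s=\beta_1g_1+\beta_2g_2$. The first equation in (3.2) becomes
$$g_1\circ f_2-g_2\circ f_1=0 .$$
The left side defines a linear map of $\mathbb R^6$ onto $\mathbb R^3$. Indeed, a vector $z$ orthogonal to its range has $z\circ f_1=z\circ f_2=0$, so $z\in\mathbb R\hat f_1\cap\mathbb R\hat f_2=\{0\}$. The kernel is therefore spanned by its three independent elements $(f_1,f_2)$, $(\hat f_2,0)$ and $(0,\hat f_1)$. Hence there are real numbers $\tau,p,q$ such that, with $\sigma=\tau+1$,
$$u=X(\tau),\quad x=X(\sigma),\quad s=-\varepsilon S(\tau),\quad v=-\varepsilon S(\sigma),$$
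where
$$\begin{aligned}X(t)&=\alpha_1(tf_1+p\hat f_2)+\alpha_2(tf_2+q\hat f_1),\\ S(t)&=\beta_1(tf_1+p\hat f_2)+\beta_2(tf_2+q\hat f_1).\end{aligned}$$

By (2.2), $\det u=(1-\kappa)U$ and $\det v=(1-\kappa)V$, where
$$\begin{aligned}U&=\alpha\alpha_2(\tau+p)(\tau+q)+\rho\tau(\alpha p+\alpha_2q),\\ V&=-\beta\beta_2(\sigma+p)(\sigma+q)+\rho\sigma(-\beta p+\beta_2q).\end{aligned}\tag{4.1}$$
Moreover,
$$\begin{aligned}\bar u&=(\alpha_1\tau-\alpha_2q)\bar f_1+(\alpha_2\tau-\alpha_1p)\bar f_2,\\ -\varepsilon\bar v&=(\beta_1\sigma-\beta_2q)\bar f_1+(\beta_2\sigma-\beta_1p)\bar f_2 .\end{aligned}$$
Since $\|\bar f_1\wedge\bar f_2\|^2=\kappa(1-\kappa)/4$, we get $\|\bar u\wedge\bar v\|^2=\kappa(1-\kappa)\Omega^2/4$ with
$$\Omega=\delta(\sigma\tau-pq)-\mu p-\alpha_2\beta_2q .$$
As $u,v,u\circ v\in\mathcal K^3$, we have $U,V\ge0$, and (2.1) gives $4UV\ge\rho\Omega^2$. Thus
$$\beta U+\alpha V\ \ge\ 2\sqrt{\mu UV}\ \ge\ \sqrt{\mu\rho}\,|\Omega| . \tag{4.2}$$

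Set
$$\ell=\beta_2\sigma-\alpha_2\tau=\delta\sigma+\alpha_2,\qquad L=\delta\tau+\alpha\beta_2=\ell-\alpha_2\beta_2 .$$
From (4.1),
$$\beta U+\alpha V=\mu\big[\alpha_2\tau^2-\beta_2\sigma^2-\ell(p+q)-\delta pq\big]+\rho(Lq-\mu p).$$
Using $\alpha_2\tau^2-\beta_2\sigma^2-\delta\sigma\tau=-\ell(\sigma+\tau)$, we arrive at the identity
$$\beta U+\alpha V-\mu\Omega=-\mu\ell(p+\sigma+\tau)+(\mu-\rho)(\mu p-Lq). \tag{4.3}$$

(i) Suppose that $\rho\ge\max\{-\alpha_1\beta_1,-\alpha_2\beta_2\}$. All assumptions are preserved by exchanging $(a,x,u,f_1)$ with $(b,s,v,f_2)$. This exchange replaces
$$(\alpha_1,\alpha_2,\beta_1,\beta_2;\ \tau,\sigma,p,q)\quad\text{by}\quad(\beta_2,\beta_1,\alpha_2,\alpha_1;\ -\sigma,-\tau,-q,-p),$$
and hence replaces $\ell$ by $\beta_1-\delta\tau=1-\ell$. We may therefore assume $\ell>0$. Since $\alpha_2<0$, it follows that $\sigma>0$ and $L>0$. Next,
$$0\le\langle u+s,f_1\rangle=(1-\kappa)\delta(\tau+p),\qquad 0\le\langle x+v,f_2\rangle=-(1-\kappa)\delta(\sigma+q).$$
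Consequently $p+\sigma+\tau>0$ and
$$\mu p-Lq\ge L\sigma-\mu\tau>0 .$$
The last inequality is clear for $\tau\le0$. For $\tau>0$ it follows from $L>\alpha\beta_2>\mu$ and $\sigma>\tau$. Since $\rho\ge\mu$, the right side of (4.3) is negative, while the left side is nonnegative by (4.2). This is a contradiction.

(ii) Suppose that $\rho\le\mu$, and put $c=\sqrt\mu$ and $k=\sqrt\rho$, so that $c\ge k>0$. We have
$$\beta u+\alpha s=\delta(\tau f_2+q\hat f_1)\in\mathcal K^3 .$$
Its trace and determinant show that $\tau\ge0$ and $q\ge0$. In particular $\sigma>0$ and $\ell>0$.

In a matrix model, write $f_1=\gamma\gamma^T$ with $\|\gamma\|=1$. Then
$$u\gamma=\alpha(\tau+p)\hat f_2\gamma+\tau f_2\gamma,\qquad v\gamma=-\beta(\sigma+p)\hat f_2\gamma+\sigma f_2\gamma .$$
The vectors $\hat f_2\gamma$ and $f_2\gamma$ are orthogonal, with squared norms $1-\kappa$ and $\kappa$. So $\gamma^Tw\gamma\ge0$ means
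$$\mu(p+\sigma)(p+\tau)\le\rho\sigma\tau . \tag{4.4}$$
As $\rho\le\mu$, this gives $p\le0$. It also gives
$$E:=c(p+\sigma)+k\tau\ge0 .$$
Indeed, if $c(p+\sigma)<-k\tau$, then $c(p+\tau)<-k\tau-c\le-k\sigma$, and the product of these two inequalities contradicts (4.4).

Now add $c(c-k)\Omega$ to (4.3), and use
$$c(p+\sigma+\tau)=E+(c-k)\tau,\qquad (c+k)L+c\alpha_2\beta_2+c\delta p=\delta E+c\alpha_2+k\alpha\beta_2 .$$
The result is
$$\beta U+\alpha V-ck\Omega=-c\ell E-(c-k)\big[c\alpha_2\tau-k\mu p+q(\delta E+c\alpha_2+k\alpha\beta_2)\big].$$
The left side is nonnegative by (4.2), and both terms on the right are nonpositive. Hence $E=0$, so $p<0$. The bracket is then positive, which forces $c=k$. Thus $\rho=\mu$ and $p=-\sigma-\tau$. Moreover, equality holds throughout (4.2), so $\beta U=\alpha V$.

With these values, however, (4.1) gives $U\le\mu\alpha_2\tau q$ and $V>\beta\beta_2\tau q$. Since $\beta\alpha_2<\beta_2$, we obtain
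$$\beta U\le\mu\beta_2\tau q<\alpha V,$$
a contradiction. □

**Theorem 4.1.** *On any SOC $\mathcal K^n$, a pair is realizable if and only if it is reversing. A pair satisfying (R1) or (R2) is realizable with weight $0$. For every sufficiently large $\Lambda$, a pair satisfying (R3) is realizable with a weight equal to $\Lambda$ times some primitive idempotent.*

*Proof.* Let $(a,b)$ be realizable. By Lemma 4.2, we may assume that $n=3$ and that $a$ and $b$ do not commute. Up to the symmetries, there are four cases.

(i) If $a\in\mathrm{bd}\,\mathcal K^3$, then Lemma 4.3(i) gives (R2).

(ii) If $a\in\mathrm{int}\,\mathcal K^3$ and $\det b>0$, then $b\in-\mathrm{int}\,\mathcal K^3$ by Lemma 4.3(ii). Thus
$$-a^Tb>a_0|b_0|-\|\bar a\|\|\bar b\|\ge\sqrt{\det a\det b},$$
and (R2) holds.

(iii) Let $a\in\mathrm{int}\,\mathcal K^3$ and $\det b<0$. By Lemma 4.3(ii), we may scale so that $\operatorname{tr}a=1$ and $\operatorname{tr}b=-1$. As in Section 2, write $a=\alpha_1f_1+\alpha_2f_2$ and $-b=\beta_1f_1+\beta_2f_2$, with $\alpha_1,\alpha_2>0$ and $\beta_1<0<\beta_2$. At the simple root $t=\alpha_2/\beta_2>0$, the vector $a+tb$ is a multiple of $f_1$. By (2.3) and Lemma 4.4(ii),
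$$\langle a\circ b,f_1\rangle=-(1-\kappa)(\alpha_1\beta_1+\rho)<0 .$$
So (R3) holds.

(iv) Let $\det a<0$ and $\det b<0$. If $a_0b_0\le0$, Lemma 4.3(iii) is precisely (R2). If $a_0b_0>0$, it says that $a^TJb>\sqrt{\det a\det b}$, so $\det(a+tb)$ has two distinct positive roots. Normalize $\operatorname{tr}a=\operatorname{tr}b=1$ and use (2.3), with $\alpha_1>0>\alpha_2$. Positivity of the roots gives $\beta_1<0<\beta_2$. By Lemma 4.4(i),
$$\langle a\circ b,f_i\rangle=(1-\kappa)(\alpha_i\beta_i+\rho)<0$$
for some $i$. At one of the two roots $a+tb$ is a multiple of this $f_i$, so (R3) holds.

Conversely, let $(a,b)$ be reversing. Under (R1), take the positive and negative parts $x=a^+$, $u=a^-$, $s=b^+$, $v=b^-$ in a common spectral decomposition, as in [1] and [10, Theorem 4.3]. This realizes the pair with $w=0$.

Under (R2), there are three possibilities up to the symmetries. Each gives $w=0$.

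- If $a\in\mathrm{int}\,\mathcal K^n$ and $b\in-\mathrm{int}\,\mathcal K^n$, take $(x,s,u,v)=(a,0,0,-b)$.
- If $-b\in\mathrm{bd}\,\mathcal K^n$, take $v=-b$, $s=0$, $u=\lambda\hat v$ and $x=a+\lambda\hat v$. Since $\det x=\det a+2\lambda a^Tv$ and $a^Tv>0$, we have $x\in\mathcal K^n$ for large $\lambda$.
- If both determinants are negative, write $a=\alpha_1f_1+\alpha_2f_2$ and $\hat b=\beta_1f_1+\beta_2f_2$ with $\alpha_1>0>\alpha_2$. From $\beta_1\beta_2<0$ and $2a^Tb=(1-\kappa)(\alpha_1\beta_2+\alpha_2\beta_1)<0$, we get $\beta_1>0>\beta_2$. Take $(x,s,u,v)=(\alpha_1f_1,\ \beta_1\hat f_1,\ -\alpha_2f_2,\ -\beta_2\hat f_2)$.

Under (R3), work in the three-dimensional subalgebra spanned by $e,a,b$. Scale $b$ so that the root is $t=1$, and choose a matrix model with $a+b=\mathrm{diag}(0,\lambda)$, $\lambda\ne0$. The derivative of $\det(a+tb)$ at $t=1$ is $-\lambda a_{11}$, so $a_{11}\ne0$. The inequality in (R3) reads $a_{22}b_{22}<a_{12}^2$.

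We seek $u$ and $v$, and set $x=u+a$, $s=v+b$ and $w=u\circ v$. With $\zeta=v_{12}-u_{12}$, put
$$H=\begin{pmatrix}b_{22}&a_{12}\\a_{12}&a_{22}\end{pmatrix},\qquad N=\begin{pmatrix}u_{22}&\zeta/2\\ \zeta/2&v_{22}\end{pmatrix}.$$
The entries of the equation $x\circ s=u\circ v$ are
$$\begin{aligned}\operatorname{tr}(HN)&=-\det H,\\ a_{11}(v_{11}-u_{11})+a_{12}\zeta&=a_{11}^2+a_{12}^2,\\ \lambda u_{12}+\zeta\operatorname{tr}a+a_{12}(\operatorname{tr}v-\operatorname{tr}u+\operatorname{tr}b-\operatorname{tr}a)&=0 .\end{aligned}$$
The first equation defines an affine plane of matrices $N$. Since $H$ is indefinite, this plane is parallel to a positive definite matrix. So it contains a positive definite $N^0$ whose diagonal entries exceed $|a_{22}|$ and $|b_{22}|$. It also contains a matrix $N^1$ that is not positive semidefinite.

Along the segment $[N^0,N^1]$, the other two equations determine $v_{11}-u_{11}$ and $u_{12}$ as affine functions of $N$, and they leave $u_{11}$ free. For large $\Lambda$, let $u_{11}$ be the larger root of the quadratic equation $\operatorname{tr}w=\Lambda$. It depends continuously on $N$, and uniformly on the segment
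$$u_{11}=\sqrt\Lambda+O(1),\qquad \det w=\Lambda\det N+O(\sqrt\Lambda).$$
Hence, for every large $\Lambda$, all of $x,s,u,v,w$ are positive definite at $N^0$. At $N^1$, at least one of $u,v,w$ is not positive semidefinite.

Take the first point of the segment at which one of the five matrices is singular. All five are positive semidefinite there, and (2.1) gives
$$0\le\det w\le\min\{\det x\det s,\ \det u\det v\}.$$
So $\det w=0$. Since $\operatorname{tr}w=\Lambda$, the vector $w/\Lambda$ is a primitive idempotent. □

We now return to the product cone and prove the main result.

**Theorem 4.2.** *For the wSOCCP (1.1), the following statements are equivalent.*

- **(i):** *The triplet $(A,B,C)$ is weighted column sufficient.*
- **(ii):** *$\mathcal F^*(w,d)$ is convex for all $w\in\mathcal K$ and $d\in\mathbb R^{n+m}$.*
- **(iii):** *$\mathcal F^*(w,d)$ is convex for all $d\in\mathbb R^{n+m}$ and all $w$ each of whose blocks is zero or a primitive idempotent.*

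*Suppose that they hold, and fix $w$, $d$ and $i$. If $w_i\in\mathrm{int}\,\mathcal K^{n_i}$, or if $x_i$ and $s_i$ fail to commute in some solution, then $(x_i,s_i)$ is the same in all solutions.*

*Proof.* Let $(x,s,y)$ and $(u,v,y')$ be solutions, and put $\Delta x=x-u$ and $\Delta s=s-v$. For $\xi\in[0,1]$,
$$(u+\xi\Delta x)\circ(v+\xi\Delta s)=w-\xi(1-\xi)\,\Delta x\circ\Delta s .$$
As in [10, Lemma 4.3], the solution set is therefore convex if and only if $\Delta x\circ\Delta s=0$ for any two solutions.

(i) ⇒ (ii). The difference of two solutions lies in $\mathrm{Ker}(A,B,C)$, and its blocks are reversing by Theorem 4.1. Hence $\Delta x\circ\Delta s=0$.

(ii) ⇒ (iii) is immediate.

(iii) ⇒ (i). Let $(\Delta x,\Delta s,\Delta y)$ be a kernel vector with reversing blocks. Realize each block by Theorem 4.1, using one common large $\Lambda$. This gives $x,s,u,v\in\mathcal K$ with differences $\Delta x,\Delta s$ and with $x\circ s=u\circ v=\Lambda w$, where $w$ is as in (iii). Put $d=\Lambda^{-1/2}(Au+Bv)$. Both $\Lambda^{-1/2}(x,s,\Delta y)$ and $\Lambda^{-1/2}(u,v,0)$ belong to $\mathcal F^*(w,d)$. Convexity yields $\Delta x\circ\Delta s=0$.

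For the last assertion, let $(x,s,y)$ be any solution, and suppose that another solution $(u,v,y')$ differs from it in block $i$. The pair $(a,b)=(x_i-u_i,s_i-v_i)$ is nonzero and reversing, with $a\circ b=0$. By Lemma 4.1 it commutes. Exchanging the roles of $x$ and $s$ if necessary, we find a primitive idempotent $f$ with $a\circ f=\lambda f$, $\lambda\ne0$, and $b\circ f=0$. (If $n_i=1$, take $f=1$.)

By (3.2), $\lambda\langle s_i,f\rangle=0$, so $\det s_i=0$. Then (2.1) shows that $\det w_i=0$ and that $x_i$ and $s_i$ commute. This is the contrapositive of the assertion. □

**Theorem 4.3.** *The wSOCCP (1.1) has exactly one solution for every $w\in\mathcal K$ and $d\in\mathbb R^{n+m}$ if and only if $C$ has full column rank and $(A,B,C)$ has the weighted P-property.*

*Proof.* By Theorem 4.1 and the construction in the preceding proof, the weighted P-property holds exactly when, for all $w$ and $d$, any two solutions have the same $(x,s)$. Uniqueness of $y$ follows from $\mathrm{Ker}\,C=\{0\}$. It also implies this condition, as the case $w=0$, $d=0$ shows.

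It remains to prove existence. Let the columns of $D\in\mathbb R^{(n+m)\times n}$ be a basis of $\mathrm{Ker}\,C^T$. The linear equation in (1.1) holds for some $y$ if and only if $D^TAx+D^TBs=D^Td$. Since pairs satisfying (R1) are reversing, Lemma 2.1 applies to $Q=D^TA$ and $R=D^TB$. □

**Remark 4.1.** Suppose that every kernel vector with $\Delta x_i^T\Delta s_i\le0$ for all $i$ has $\Delta x_i^T\Delta s_i=0$ for all $i$. By Lemma 4.1, the triplet is then weighted column sufficient. This includes all monotone triplets.

In [10], a triplet is called cross commutative if, for all $w,d$ and any two distinct solutions $(x,s,y)$ and $(u,v,y')$, the vector $x$ commutes with $v$ and $u$ commutes with $s$. By [10, Theorem 4.2(a)] and Theorem 4.2, a column sufficient, cross commutative triplet is weighted column sufficient. The converse fails.

**Example 4.1.** Let $m=0$, $A=I$ and $B=0$. Every kernel vector has $\Delta x=0$, so the problem is weighted column sufficient. On $\mathcal K^3\times\mathcal K^1$, take $d=(3,2,1;0)$ and $w=(12,12,0;0)$. The solutions are
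$$x=d,\qquad s=(3,2,-1;t),\quad t\ge0 .$$
The first blocks of $x$ and $s$ do not commute, so the problem is not cross commutative.

**Remark 4.2.** The last assertion of Theorem 4.2 replaces parts (b) and (c) of [10, Theorem 4.2], which need a correction. Consider Example 4.1 on $\mathcal K^3$ alone. It is column sufficient. It is also cross commutative, because distinct solutions require $\det d=0$, and then (2.1) applies.

For $d=(3,2,1)$ and the boundary weight $w=(12,12,0)$, the only solution is $x=(3,2,1)$, $s=(3,2,-1)$. These vectors do not commute, contrary to part (b). Both are interior, contrary to the second half of part (c). The example does not affect the convexity statement in part (a).

## 5. The Problem on a Single Cone

In this section $\mathcal K=\mathcal K^n$ with $n\ge3$. For $M\in\mathbb R^{n\times n}$, we consider
$$x\circ s=w,\qquad s=Mx+q,\qquad x\in\mathcal K^n,\ s\in\mathcal K^n. \tag{5.1}$$
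The kernel vectors are the pairs $(a,Ma)$. We use the following two conditions.

- **(M1):** $M$ has no negative real eigenvalue, and for every $t>0$ and every unit vector $\theta\in\mathbb R^{n-1}$, the vector $a=(I+tM)^{-1}(1,\theta)$ satisfies
$$\|\bar a+(a_0-1)\theta\|\le1 . \tag{5.2}$$
- **(M2):** $z^TMz\ge0$ whenever $\det(Mz)=0$.

**Theorem 5.1.** *Let $n\ge3$.*

- **(a):** *The solution set of (5.1) is convex for all $w\in\mathcal K^n$ and $q\in\mathbb R^n$ if and only if (M1) and (M2) hold. If $M$ is nonsingular, (M2) follows from (M1).*
- **(b):** *Problem (5.1) has exactly one solution for all $w\in\mathcal K^n$ and $q\in\mathbb R^n$ if and only if $M$ is nonsingular, (M1) holds, and $JM$ has no eigenvector in $\mathrm{bd}\,\mathcal K^n$.*

The proof uses the signs of the quadratic forms of a matrix and its inverse on $\mathrm{bd}\,\mathcal K^n$, together with an interior eigenvector. These ingredients appear in Yang and Yuan's study of the case $w=0$ [7].

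*Proof.* For $h=(1,\theta)$, $a=(I+tM)^{-1}h$ and $b=Ma$, we have $tb=h-a$. Hence
$$t\,h^T(a\circ b)=2h^Ta-\|\bar a+a_0\theta\|^2=1-\|\bar a+(a_0-1)\theta\|^2. \tag{5.3}$$
By homogeneity, (5.2) says that $\langle a\circ Ma,f\rangle\ge0$ whenever $t>0$ and $a+tMa$ is a nonzero multiple of a primitive idempotent $f$.

(a) Assume (M1). Letting $t\to0$ in $h^T(a\circ b)\ge0$ gives
$$z^TMz\ge0\quad\text{whenever }\det z=0. \tag{5.4}$$
If $M$ is nonsingular, then $ta\to M^{-1}h$ and $tb\to h$ as $t\to\infty$. Thus $h^TM^{-1}h\ge0$, which is (M2).

Now assume (M1) and (M2). Suppose that $(a,b)$ is reversing, with $b=Ma$ and $a\circ b\ne0$. By Theorem 4.2, it suffices to reach a contradiction. Lemma 4.1 gives $a^Tb<0$, so $\det a\det b\ne0$ by (5.4) and (M2). Condition (R3) is excluded by (5.3). Three cases remain.

(i) Under (R1), write $a=a_1f+a_2\hat f$ and $b=b_1f+b_2\hat f$, with $a_1b_1<0$ and $a_2b_2<0$. For $t=-a_2/b_2>0$, the vector $a+tb$ is a multiple of $f$. It is nonzero because $I+tM$ is invertible. But $\langle a\circ b,f\rangle=a_1b_1<0$, contrary to (M1).

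(ii) Under (R2) with positive determinants, we may assume $a,-b\in\mathrm{int}\,\mathcal K^n$. The form $\det$ is indefinite on their span, and in (2.3) we have $\alpha_i>0>\beta_i$. Thus $\langle a\circ b,f_1\rangle<0$, while $a+tb$ is a nonzero multiple of $f_1$ at $t=-\alpha_2/\beta_2>0$. This again contradicts (M1).

(iii) Under (R2) with negative determinants, put $M_\epsilon=M+\epsilon I$ and $b'=M_\epsilon a$. Choose $\epsilon>0$ so small that
$$\det b'<0,\qquad a^Tb'<-\sqrt{\det a\det b'}. \tag{5.5}$$
By (5.4), $h^TM_\epsilon h>0$ for every $h=(1,\theta)$ with $\|\theta\|=1$.

We claim that also $h^TM_\epsilon^{-1}h>0$. Put $t=1/\epsilon$ and $z=(I+tM)^{-1}h=\epsilon M_\epsilon^{-1}h$. By (5.3), $2h^Tz\ge\|\bar z+z_0\theta\|^2$. If $h^Tz=0$, then $\det z=0$ and $tz^TMz=z^T(h-z)=-\|z\|^2<0$, contrary to (5.4). This proves the claim.

Lemma 2.2 now provides real numbers $\lambda,\lambda'$ such that
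$$z^TM_\epsilon z\ge\lambda\det z,\qquad z^TM_\epsilon z\ge\lambda'\det(M_\epsilon z)\qquad\text{for all } z. \tag{5.6}$$
Taking $z=a$ and using (5.5), we find $\lambda>0$, $\lambda'>0$ and $\lambda\lambda'>1$.

For $z=(1,\bar z)$, put $\Phi(\bar z)=\overline{M_\epsilon z}+(M_\epsilon z)_0\,\bar z$. On the unit sphere, $\bar z^T\Phi(\bar z)=z^TM_\epsilon z>0$. By Brouwer's theorem, $\Phi$ has a zero in the open unit ball. There $\det z>0$ and $M_\epsilon z=c\hat z$ for some real $c$. Then (5.6) gives $c\ge\lambda>0$ and $c\ge\lambda'c^2$. Hence $\lambda\lambda'\le1$, a contradiction.

Conversely, suppose that all solution sets are convex. By Theorem 4.2, every reversing pair $(a,Ma)$ has zero product. An eigenvector for a negative eigenvalue would give a pair satisfying (R1) with nonzero product. A violation of (M2) would give a pair satisfying (R1) or (R2) with nonzero product. So only (5.2) remains to be proved.

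If (5.2) fails, it fails on a nonempty open set $O$ of parameters $(t,\theta)$, and $h^T(a\circ b)<0$ on $O$. At a point of $O$, the vectors $a$ and $b$ cannot commute. Otherwise both are combinations of $f=h/2$ and $\hat f$, with $a_1b_1<0$ and $a_2=-tb_2$, so (R1) holds with nonzero product. Since (R3) cannot hold either, the root $t$ is not simple. This means $h^TJb=0$, or equivalently
$$h^TJ(I+tM)^{-1}h=0 .$$
The left side is real analytic on the product of $(0,\infty)$ and the unit sphere, which is connected because $n\ge3$. It therefore vanishes identically. Expanding at $t=0$ gives $h^TJMh=h^TJM^2h=0$ for all $h\in\mathrm{bd}\,\mathcal K^n$.

A quadratic form vanishing on $\mathrm{bd}\,\mathcal K^n$ is a multiple of $\det$. Hence $M=cI+T$ with $JT$ skew-symmetric, and
$$h^TJTh=0,\qquad \det(Th)=-h^TJT^2h=0 .$$
These equations force $Th\in\mathbb Rh$. So $a$ and $b$ are multiples of $h$ and commute, a contradiction.

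(b) By Lemma 4.1, the weighted P-property is equivalent to weighted column sufficiency together with the absence of a vector $a\ne0$ that commutes with $Ma$ and satisfies $a\circ Ma=0$. Such a vector exists exactly when $M$ is singular or $Mf\in\mathbb R\hat f$ for some primitive idempotent $f$. The latter says that $f$ is an eigenvector of $JM$. Now apply (a) and Theorem 4.3. □

**Example 5.1.** On $\mathcal K^3$, consider
$$M_\nu=\begin{pmatrix}-\nu&-1&0\\1&1&0\\0&0&1\end{pmatrix},\qquad 0<\nu<1 .$$
Since $a^TM_\nu a=\|\bar a\|^2-\nu a_0^2$, none of these matrices is monotone.

Let $(a,b)$ be reversing, with $b=M_\nu a$ and $a\ne0$. By Lemma 4.1, we may scale so that $a=(1,a_1,a_2)$ and $\|\bar a\|\le\sqrt\nu$. Then $\det a>0$, whereas
$$\det b=(\nu-1)(1+\nu+2a_1)-a_2^2<0 .$$
By (2.1), the pair does not satisfy (R1), and clearly it does not satisfy (R2). We draw three conclusions.

(i) Every $M_\nu$ has the GUS property, that is, (5.1) with $w=0$ has exactly one solution for every $q$. Existence follows from Lemma 2.1. Two distinct solutions would give, after relabeling, $x-u\in\mathrm{int}\,\mathcal K^3$. Then $x$ is interior, so $s=0$ and $\det(s-v)=\det v\ge0$. This contradicts the computation above.

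(ii) For $\nu\le1/25$, problem (5.1) has exactly one solution for all $w$ and $q$. By Theorem 4.3, it suffices to exclude (R3). Suppose that $a+tb=\lambda f$ with $t>0$ and $\langle a\circ b,f\rangle<0$. Then $\lambda>0$, since otherwise $b\in-\mathcal K^3$. Moreover,
$$\lambda<\frac{\langle a\circ a,f\rangle}{\langle a,f\rangle}\le1+\|\bar a\|\le\frac65 .$$
From $tb=\lambda f-a$ we get $t|b_0|>2/5$ and $t\|\bar b\|<4/5$, so $|b_0|>\|\bar b\|/2$. But $b=M_\nu a$ has $|b_0|\le6/25$ and $\|\bar b\|\ge4/5$, a contradiction.

(iii) For $\nu=3/4$, the pair in Example 3.1 satisfies $b=M_\nu a$. With the interior weight given there and $q=v-M_\nu u$, both $(x,s)$ and $(u,v)$ solve (5.1). Since $a\circ b\neq0$, the solution set is not convex.

**Remark 5.1.** Over the orthant, convexity for $w=0$ and all right-hand sides implies convexity for every weight, and the same is true of unique solvability [1, 3, 4]. Parts (i) and (iii) of Example 5.1 show that both implications fail already on $\mathcal K^3$, and that (R3) cannot be omitted from Definition 3.1. Part (ii) shows that, even on a single cone, neither property for all weights requires monotonicity.
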